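\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\tr}{tr}
\title{On Finite-Order Distance Measures of Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Distance covariance decides independence from the joint law of the distances among three independent observations. We determine how many observations are needed to decide conditional independence given $Z\in\R^d$ in the same way, allowing arbitrary formulas and limits. If $Z$ has a square-integrable density, the answer is exactly four. Under any relaxation of the equivalent bound $\Pr(\|Z_1-Z_2\|\le t)=O(t^d)$, no finite number suffices, even for $d=1$. In fact, a set of laws that is dense in total variation among the laws with densities has the following property: the density of $Z$ lies in $L^q$ for all $q<2$, and for every $m$ the distances among $m$ observations have \emph{exactly} the same law as under some conditionally independent distribution. In particular, the Hilbert-Schmidt norm of the conditional cross-covariance operator has no distance representation of finite order. For $d\ge2$ this persists for densities bounded above and below on a ball, where we find the exact exponential rate of the best approximation of order $m$. Finally, we represent this norm by distances at unbounded order, through Cayley-Menger determinants, on separable metric spaces of strong negative type.
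\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} conditional independence, distance covariance, conditional cross-covariance operator, $U$-statistic, Riesz product, Cayley-Menger determinant}

\section{Introduction}
Many procedures in causal discovery, variable selection and dimension reduction rest on a number that is zero precisely when $X\indep Y|Z$. For ordinary independence, two such numbers are in common use. Distance covariance \citep{SRB07,Lyons13} is a combination of expected products of distances among three independent copies of $(X,Y)$. The Hilbert-Schmidt independence criterion \citep{Gretton05} is the squared norm of a cross-covariance operator between reproducing kernel Hilbert spaces (RKHS). \citet{Sejdinovic13} proved that the two constructions yield the same measures.

Both have conditional versions. On the distance side, partial distance covariance \citep{SR14} keeps the three-point form but does not characterize conditional independence. Conditional distance covariance \citep{Wang15} does characterize it. It is defined through conditional laws, but under regularity conditions a density-weighted average of it is the limit of $U$-statistics of fixed degree with shrinking bandwidth. On the kernel side, the standard measure is the squared Hilbert-Schmidt norm of a conditional cross-covariance operator \citep{Fukumizu04,Zhang11}.

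\citet{SS19} compared these measures and called the last one HS\"{C}IC. They showed that conditional distance covariance has an exact kernel counterpart, and that it arises from HS\"{C}IC in small-bandwidth limits. They concluded that HS\"{C}IC itself has no simple distance representation. That conclusion is informal, since it rests on the failure of one particular expression to simplify. It leads to two questions. Can \emph{any} formula in the distances among finitely many observations produce HS\"{C}IC? More basically, can any such formula characterize conditional independence? We answer both, with the word ``formula'' read as broadly as possible. A functional has \emph{order} at most $m$ if it is determined, in any manner, by the joint law of the distances among $m$ independent observations.

Our first and main contribution is a dichotomy (Corollary~\ref{cor:dich}). If $Z\in\R^d$ has a density in $L^2$, conditional independence has order exactly four (Theorem~\ref{thm:four} and Proposition~\ref{pro:three}). Just beyond $L^2$ it has no finite order. Theorem~\ref{thm:main} shows that every law with a density can be moved by an arbitrarily small amount in total variation to a law $Q$ with the following property. For every $m$, a single conditionally independent law reproduces exactly the distribution of $m$ observations from $Q$, up to a common shift of the $Z_i$. The density of $Z$ under $Q$ lies in $L^q$ for all $q<2$, so the exponent $2$ is sharp. Second, Theorem~\ref{thm:rate} shows that for $d\ge2$, HS\"{C}IC has no finite order even on nearly uniform densities. Its best approximation of order $m$ improves at the same exponential rate as that of the averaged conditional distance covariance. Third, Theorem~\ref{thm:cm} gives an explicit sequence of distance formulas that starts at distance covariance and converges to HS\"{C}IC. It involves no conditional law, bandwidth or operator inverse.

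The closest negative results concern testing. \citet{ShahPeters20} proved that a test that is valid for all absolutely continuous nulls has only trivial power, and \citet{Sutherland26} ruled out consistent tests with pointwise asymptotic level. \citet{Neykov21} showed that the nulls are dense in Wasserstein distance, which excludes weakly continuous measures of conditional dependence. These results do not settle our questions, because functionals of finite order need not be continuous or uniformly estimable. Indeed, their obstructions are already present for bounded densities, where Theorem~\ref{thm:four} shows that order four works. We borrow from \citet{ShahPeters20} the idea of recording $X$ in the fine structure of $Z$. The use of sparse spectra and Riesz products to match correlations of a given order comes from the $k$-deck problem \citep{JK03}, and the behavior of the products follows the principle of \citet{Kakutani48}. The new ingredient is Lemma~\ref{lem:key}, which matches a nearly singular density with one that is nearly constant in $L^q$.

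Section~\ref{sec:notation} fixes the notation. Sections~\ref{sec:four} and~\ref{sec:main} prove the two halves of the dichotomy. Sections~\ref{sec:rate} and~\ref{sec:cm} treat the approximation and the representation of HS\"{C}IC.

\section{Definitions and Notation}\label{sec:notation}
The variables $X$ and $Y$ take values in complete separable metric spaces $(\X,\rho_\X)$ and $(\Y,\rho_\Y)$, each with at least two points. Until Section~\ref{sec:cm}, $Z$ takes values in $\R^d$ with the Euclidean distance. We write $z^{(1)}$ for the first coordinate of $z$, and $p$ for the Lebesgue density of $Z$ when it exists. Integrals over $\T=\R/2\pi\mathbb Z$ and its powers use the uniform probability measure.

Until Section~\ref{sec:cm}, $k_\X$, $k_\Y$ and $k_\Z$ are bounded continuous positive definite kernels, each a function of the corresponding distance. We assume that $k_\X$ and $k_\Y$ are characteristic, and that $\iint k_\Z\,d\nu\,d\nu>0$ for every finite signed measure $\nu\ne0$. Gaussian kernels on Euclidean spaces qualify. With $\varphi(x)=k_\X(\cdot,x)$ and $\psi(y)=k_\Y(\cdot,y)$, put
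\[
C(z)=\E[\psi(Y)\otimes\varphi(X)|Z=z]-\E[\psi(Y)|Z=z]\otimes\E[\varphi(X)|Z=z]
\]
and $h(z,z')=\langle C(z),C(z')\rangle_{HS}$. For a law $P$ of $(X,Y,Z)$ define
\[
\D(P)=\int h(z,z)\,dP_Z(z),\qquad \K(P)=\iint k_\Z(z,z')h(z,z')\,dP_Z(z)\,dP_Z(z').
\]
By \citet[Theorems 1 and 2]{SS19}, $\D$ is the averaged conditional distance covariance for the kernel-induced semimetrics, and $\K$ is HS\"{C}IC. That is, $\K=\|\Sigma_{Y\ddot X|Z}\|^2_{HS}$, where $\ddot X=(X,Z)$ carries the kernel $k_{\ddot X}=k_\X k_\Z$ and
\[
\langle g,\Sigma_{Y\ddot X|Z}f\rangle=\E\,\mathrm{Cov}(f(\ddot X),g(Y)|Z).
\]
For two characteristic kernels, the cross-covariance operator vanishes only under independence \citep{SzaboS18}. Hence $X\indep Y|Z$ if and only if $C=0$ $P_Z$-a.s. We call such a law \emph{null}. Both $\D$ and $\K$ vanish exactly on the null laws.

Let $(X_i,Y_i,Z_i)$ be independent with law $P$, and let $\mathcal L_m(P)$ be the law of the array
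\[
\big(\rho_\X(X_i,X_j),\ \rho_\Y(Y_i,Y_j),\ \|Z_i-Z_j\|\big)_{i,j\le m}.
\]
Write $P\sim_mQ$ if $\mathcal L_m(P)=\mathcal L_m(Q)$. Write $P\approx_mQ$ if $(X_i,Y_i,Z_i-Z_1)_{i\le m}$ has the same law under $P$ and $Q$. The second relation implies the first.

A functional $M$ has \emph{order at most $m$} on a class of laws if $M(P)=M(Q)$ whenever $P,Q$ belong to the class and $P\sim_mQ$. Expectations of measurable functions of the array have this property. So do their products, ratios, suprema and limits. For example, distance covariance, distance correlation and partial distance covariance have order at most three.

\section{Square-Integrable Densities}\label{sec:four}
Let $K_t$ be the $N(0,t^2I)$ density and $\widehat P_Z$ the characteristic function of $Z$. Then
\begin{equation}\label{eq:l2}
\E K_t(Z_1-Z_2)=(2\pi)^{-d}\int|\widehat P_Z(\xi)|^2e^{-t^2\|\xi\|^2/2}\,d\xi,
\end{equation}
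which stays bounded as $t\to0$ if and only if $Z$ has a density in $L^2$. This is in turn equivalent to
\begin{equation}\label{eq:coll}
\Pr(\|Z_1-Z_2\|\le t)=O(t^d).
\end{equation}
Indeed, if $p\in L^2$ then $Z_1-Z_2$ has a bounded density. Conversely, \eqref{eq:coll} bounds \eqref{eq:l2}, because $K_t$ is a mixture of uniform densities on centered balls.

The next result uses density weighting, as in \citet{Wang15}. We localize two pairs of points separately, which is why $L^2$ suffices. Put
\[
\delta_X=k_\X(X_1,X_3)-k_\X(X_1,X_4)-k_\X(X_2,X_3)+k_\X(X_2,X_4),
\]
and define $\delta_Y$ likewise.

\begin{theorem}\label{thm:four}
Suppose $Z$ has a density $p\in L^2(\R^d)$ under $Q$. Then
\begin{equation}\label{eq:four}
\lim_{t\to0}\tfrac14\E\big[K_t(Z_1-Z_2)K_t(Z_3-Z_4)k_\Z(Z_1,Z_3)\delta_X\delta_Y\big]
=\iint (k_\Z h)(z,z')\,p^2(z)p^2(z')\,dz\,dz',
\end{equation}
and this number is zero if and only if $Q$ is null. If $P$ is any law with $P\sim_4Q$, then $P$ is null if and only if $Q$ is null.
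\end{theorem}
\begin{proof}
Define the Hilbert-valued functions
\[
a=p\,\E[\varphi(X)|Z=\cdot],\qquad b=p\,\E[\psi(Y)|Z=\cdot],\qquad c=p\,\E[\psi(Y)\otimes\varphi(X)|Z=\cdot].
\]
They are in $L^2$ because the kernels are bounded. Let $\Delta_{ij}=\frac12(\psi(Y_i)-\psi(Y_j))\otimes(\varphi(X_i)-\varphi(X_j))$, so that $\langle\Delta_{12},\Delta_{34}\rangle_{HS}=\frac14\delta_X\delta_Y$. Expanding $\Delta_{12}$ shows that $C_t(z):=p(z)\E[K_t(z-Z_2)\Delta_{12}|Z_1=z]$ satisfies
\[
2C_t=(K_t*p)\,c+p\,(K_t*c)-b\otimes(K_t*a)-(K_t*b)\otimes a.
\]
Convolution with $K_t$ converges strongly to the identity on Hilbert-valued $L^2$. By the Cauchy-Schwarz inequality, $C_t\to pc-b\otimes a=p^2C$ in $L^1$. The expression under the limit in \eqref{eq:four} equals
\[
\iint k_\Z(z,z')\langle C_t(z),C_t(z')\rangle_{HS}\,dz\,dz',
\]
so \eqref{eq:four} follows. Expand $C$ in an orthonormal basis and apply the assumption on $k_\Z$ to each coordinate of $p^2C$. This shows that the limit vanishes exactly when $p^2C=0$ a.e.

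If $P\sim_4Q$, then \eqref{eq:l2} shows that $Z$ has an $L^2$ density under $P$ as well. The left side of \eqref{eq:four} is the same for both laws, which proves the last claim.
\end{proof}

To construct laws with the same distances, we use densities with compactly supported Fourier transforms. Write $u=(x,y)$, and let $\nu$ be a probability measure on $\X\times\Y$. If a law has density $r(u,z)$ with respect to $\nu\otimes dz$, then $(X_i,Y_i,Z_i-Z_1)_{i\le m}$ has density
\[
\Lambda_m[r]=\int_{\R^d}\prod_{i=1}^mr(u_i,z_i+s)\,ds,\qquad z_1=0,
\]
in the variables $u_1,\dots,u_m,z_2,\dots,z_m$. We say that $r$ has \emph{band $B$} if it is bounded and each $r(u,\cdot)$ is integrable with Fourier transform vanishing outside $[-B,B]^d$.

\begin{lemma}\label{lem:mod}
Let $r$ have band $B$, and let $f(u,\theta)$ be bounded, measurable and continuous in $\theta\in\T$. Put $\tilde r(u,z)=r(u,z)f(u,Nz^{(1)})$, where $N>mB$. Then
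\[
\Lambda_m[\tilde r]=\Lambda_m[r]\cdot\int_\T\prod_{i=1}^mf(u_i,Nz_i^{(1)}+\theta)\,d\theta .
\]
In particular, $\int\tilde r(u,z)\,dz=\int r(u,z)\,dz\int_\T f(u,\theta)\,d\theta$ whenever $N>B$.
\end{lemma}
\begin{proof}
The function $s\mapsto\prod_ir(u_i,z_i+s)$ is integrable, and its Fourier transform vanishes outside $[-mB,mB]^d$. Its integral against $e^{\sqrt{-1}\,lNs^{(1)}}$ is therefore zero for every integer $l\ne0$. The product of the factors $f$ is a continuous periodic function of $Ns^{(1)}$. Approximating it uniformly by its Fej\'er means gives the result.
\end{proof}

\begin{proposition}\label{pro:three}
There are a null law $P$ and a non-null law $Q$ with $P\approx_3Q$. Under both, $X$ and $Y$ are binary, the conditional probabilities are smooth, and $Z$ has the same smooth bounded density.
\end{proposition}
\begin{proof}
Label two points in each of $\X$ and $\Y$ by $\pm1$, and let $\nu$ be uniform on the four pairs. Let $p$ be a product of Fej\'er densities on $\R^d$. It is smooth, is positive a.e., and has some band $B$. Fix $N>3B$.

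Choose a smooth even function $a$ on $\T$ with $a(\theta+\pi)=-a(\theta)$ and $|a|\le1/20$. Require that on $[-\pi/2,\pi/2]$ it be nonnegative, nonzero and supported in $(-\pi/4,\pi/4)$. Its first harmonic is $\alpha\cos\theta$ with $0<\alpha\le1/10$. Put
\[
b(\theta)=a(\theta-\pi/2),\qquad \tilde a=a-2\alpha\cos,\qquad \tilde b=b-2\alpha\sin .
\]
Thus $\tilde a,\tilde b$ arise from $a,b$ by reversing the signs of the Fourier coefficients at $\pm1$, and $|\tilde a|,|\tilde b|\le1/4$. Let $P$ have density $p(z)\{1+xa(Nz^{(1)})+yb(Nz^{(1)})\}$, and define $Q$ in the same way from $\tilde a,\tilde b$.

The conditional covariance of the labels is $-ab=0$ under $P$. Under $Q$ it is $-\tilde a\tilde b$, which equals $-2\alpha^2$ at $\theta=\pi/4$. So $P$ is null and $Q$ is not.

Now expand the integral over $\T$ in Lemma~\ref{lem:mod} with $m=3$. Terms with one or three nonconstant factors change sign under $\theta\mapsto\theta+\pi$, so they integrate to zero for both laws. Terms with two nonconstant factors have the same integral for both laws by Parseval's identity.
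\end{proof}

\section{Beyond Square Integrability}\label{sec:main}
Let $\mathcal A$ be the class of laws $R$ that are absolutely continuous with respect to $R_{XY}\otimes dz$. It contains every law with a joint Lebesgue density, and every law with $X,Y$ discrete and $Z$ absolutely continuous. The following is our main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $R\in\mathcal A$ and $\varepsilon>0$. Let $\omega$ be a positive function with $\omega(t)\to\infty$ as $t\to0$. There are laws $Q,P_2,P_3,\dots$ such that:
\begin{enumerate}
\item[(i)] $Q\in\mathcal A$, $\|Q-R\|_{TV}\le\varepsilon$, and under $Q$ the density of $Z$ lies in $L^q(\R^d)$ for every $1\le q<2$;
\item[(ii)] $P_m\approx_mQ$ for every $m\ge2$;
\item[(iii)] under each $P_m$, $X$ is almost surely a function of $Z$, so $P_m$ is null;
\item[(iv)] under all these laws, $\Pr(\|Z_1-Z_2\|\le t)=O(t^d\omega(t))$ as $t\to0$.
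\end{enumerate}
\end{theorem}

For example, let $X=Y$ be a fair coin that is independent of $Z$ under $R$. Then $Z$ says almost nothing about the coin under $Q$, and determines it under $P_m$. Yet the two laws cannot be told apart from $m$ observations in which the $Z_i$ are known only up to a common shift.

\subsection{Flat and concentrated densities with the same correlations}
Call two real trigonometric polynomials $f,g$ on a torus \emph{$m$-equivalent} if
\[
\int\prod_{i=1}^lf(\theta_i+\theta)\,d\theta=\int\prod_{i=1}^lg(\theta_i+\theta)\,d\theta
\quad\text{for all }l\le m\text{ and all }\theta_1,\dots,\theta_l.
\]
This relation is preserved when the same affine function is applied to the values of $f$ and $g$. It is also preserved under tensor powers.

\begin{lemma}\label{lem:key}
For $m\ge2$, $1<q<2$ and $\eta>0$, there are $m$-equivalent nonnegative trigonometric polynomials $F,G$ on $\T$ with
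\[
\int F=\int G=1,\qquad\int\sqrt F\le\eta,\qquad\|G-1\|_q\le\eta.
\]
Moreover, there is a trigonometric polynomial $0\le\chi\le1$ with $\int\chi\le\eta$ and $\int(1-\chi)F\le2\eta$.
\end{lemma}

The idea is to find two equivalent perturbations whose common variance is carried by small values for one, and by rare large values for the other. In a long product, the first accumulates while the second stays negligible in $L^q$.

\begin{proof}
\emph{Step 1: a basic pair.} For $0<\delta<1/2$ let $f_\pm(\theta)=1+\delta\cos\theta\pm\delta\cos m\theta$. The integral of a product of at most $m$ translates is a sum over choices of at most $m$ frequencies from $\{0,\pm1,\pm m\}$ with sum zero. In each such choice $m$ and $-m$ occur equally often, since otherwise at least $m$ further frequencies $\pm1$ would be needed. The sign $\pm$ thus appears to an even power, and $f_+,f_-$ are $m$-equivalent.

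Let $\Phi(x)=x^2\log x$. The moments of $f_+-1$ and $f_--1$ agree up to order $m$. At order $m+1$ they differ by
\[
2\delta^{m+1}\sum_{j\text{ odd}}\binom{m+1}{j}\int\cos^{m+1-j}(\theta)\cos^j(m\theta)\,d\theta=2^{1-m}(m+1)\delta^{m+1},
\]
because only $j=1$ contributes. Taylor's formula gives
\[
\int\Phi(f_+)-\int\Phi(f_-)=\frac{2^{1-m}}{m!}\Phi^{(m+1)}(1)\,\delta^{m+1}+O(\delta^{m+2}).
\]
Since $\Phi'''(x)=2/x$, this is nonzero for small $\delta$. Also $\int f_+^2=\int f_-^2$. After multiplying $f_+,f_-$ by a common positive constant and naming them $f,g$ in a suitable order, we therefore have
\begin{equation}\label{eq:ent}
\int f^2\log f<0<\int g^2\log g .
\end{equation}

Put $\mu=\int f=\int g$ and $v=\int f^2=\int g^2$. Then $\mu^2<v$, as $f$ is not constant. The integrals in \eqref{eq:ent} are the derivatives at $s=2$ of the convex functions $s\mapsto\int f^s$ and $s\mapsto\int g^s$. The first function is thus strictly decreasing on $[0,2]$, so $\mu<1$. We may move $q$ closer to $2$, since this strengthens the claim. Hence we may assume that, for some $s>2$,
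\begin{equation}\label{eq:gaps}
\mu^2<v<\mu<1,\qquad\int f^s<v,\qquad\int g^q<v .
\end{equation}

\emph{Step 2: amplification.} On $\T^k$ put $w=f^{\otimes k}-\mu^k$ and $\tilde w=g^{\otimes k}-\mu^k$. These are $m$-equivalent, have mean zero, and exceed $-1$. Where $f^{\otimes k}\le1$ we have $w\le1$, and so $(\sqrt{1+w}-1)^2\ge w^2/6$. Elsewhere $w^2\le(f^{\otimes k})^s$. By \eqref{eq:gaps}, for large $k$,
\[
1-\int\sqrt{1+w}=\frac12\int(\sqrt{1+w}-1)^2\ge\frac1{12}\Big\{v^k-\mu^{2k}-\Big(\int f^s\Big)^k\Big\}\ge\frac{v^k}{13}.
\]
On the other hand, $\int|\tilde w|^q\le2^q(\int g^q)^k=o(v^k)$.

Fix $A>0$ with $e^{-A/13}<\eta$, and put $n=\lceil Av^{-k}\rceil$. The polynomials
\[
F_0=(1+w)^{\otimes n},\qquad G_0=(1+\tilde w)^{\otimes n}
\]
on $\T^{kn}$ are positive and $m$-equivalent, and have mean one. Furthermore $\int\sqrt{F_0}\le e^{-A/13}<\eta$. The inequality $(1+x)^q\le1+qx+|x|^q$, valid for $x\ge-1$, gives
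\[
1\le\int G_0^q\le\Big(1+\int|\tilde w|^q\Big)^n\longrightarrow1\qquad(k\to\infty).
\]
Since $\|(G_0+1)/2\|_q\ge1$, uniform convexity of $L^q$ gives $\|G_0-1\|_q\to0$. Fix $k$ large enough that this norm is below $\eta$.

\emph{Step 3: return to the circle.} Let $F,G$ be the restrictions of $F_0,G_0$ to the curve $\theta\mapsto(\theta,L\theta,\dots,L^{kn-1}\theta)$, where $L$ is an integer. If a trigonometric polynomial has degree less than $L/2$ in each variable, its mean along this curve equals its mean over the torus. Applied to products of at most $m$ translates, this shows that for large $L$ the polynomials $F,G$ are $m$-equivalent and have mean one. By uniform approximation, the mean of any continuous function along the curve converges to its mean over the torus as $L\to\infty$. Both required bounds therefore hold for large $L$.

Finally, $\chi_0=\min(F,1)$ satisfies $\chi_0\le\sqrt F$ and $(1-\chi_0)F\le\sqrt F$. Take for $\chi$ a Fej\'er mean of $\chi_0$ within uniform distance $\eta$ of it.
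\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\nu=R_{XY}$. Let $r$ be a density of $R$ with respect to $\nu\otimes dz$ such that each $r(u,\cdot)$ is a probability density. Norms of functions of $(u,z)$ refer to $\nu\otimes dz$. Convolving in $z$ with a sufficiently concentrated product of Fej\'er densities gives $r_0$ with $\|r_0-r\|_1\le\varepsilon/2$. It has some band $B_0\ge1$ and is bounded by some $H_0\ge1$.

Let $O_1,O_2,\dots$ list a countable base of $\X$, with every member repeated infinitely often. For $j=1,2,\dots$, apply Lemma~\ref{lem:key} with order $j+1$, exponent $q_j=2-1/(j+1)$ and tolerance $\eta_j=\varepsilon2^{-j-1}/H_{j-1}$. This gives $F_j,G_j,\chi_j$, of degrees at most some $D_j\ge1$. Put $H_j=H_{j-1}\max G_j$. Choose $N_j$ so large that
\begin{equation}\label{eq:N}
N_j>(j+1)B_{j-1}\qquad\text{and}\qquad\omega(t)\ge H_j\ \text{ for }0<t<2/N_j .
\end{equation}
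Put $B_j=B_{j-1}+D_jN_j$ and
\[
r_j(u,z)=\begin{cases}r_{j-1}(u,z)\,G_j(N_jz^{(1)}),&x\in O_j,\\ r_{j-1}(u,z),&x\notin O_j.\end{cases}
\]
Define $r_{m,j}$ by the same recursion from $r_0$, but with $F_j$ in place of $G_j$ whenever $j\ge m$. Both $r_j$ and $r_{m,j}$ have band $B_j$, and $r_j\le H_j$. By Lemma~\ref{lem:mod}, both are probability densities in $z$ for every $u$.

\medskip\noindent\emph{The law $Q$ and part (i).} For $1\le q\le q_j$, the last assertion of Lemma~\ref{lem:mod} gives
\[
\|r_j-r_{j-1}\|_q^q\le H_{j-1}^{q-1}\iint r_{j-1}(u,z)\,|G_j(N_jz^{(1)})-1|^q\,dz\,d\nu(u)=H_{j-1}^{q-1}\|G_j-1\|_q^q .
\]
Thus $\|r_j-r_{j-1}\|_q\le\varepsilon2^{-j-1}$. The sequence $r_j$ converges, in $L^q$ for every $1\le q<2$, to a density $r_\infty$ with $\|r_\infty-r\|_1\le\varepsilon$. Let $Q$ have this density. By Jensen's inequality, its $Z$-density $\int r_\infty\,d\nu$ lies in the same $L^q$ spaces.

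\medskip\noindent\emph{The laws $P_m$.} Fix $u$. Step $j$ adds to the Fourier transform in $z$ finitely many multiples of its translates by $lN_j$, $l\ne0$, in the first coordinate. Since $N_j>2B_{j-1}$,
\begin{equation}\label{eq:stable}
\text{step $j$ does not change the Fourier transform on }\{|\xi^{(1)}|\le N_j/2\}.
\end{equation}
This holds for both recursions, and $N_j$ increases to infinity. The characteristic functions of $r_{m,j}(u,\cdot)$ are therefore eventually constant in $j$ on each compact set. By L\'evy's continuity theorem, these laws converge weakly to a probability measure $P_m(\cdot|u)$. As a pointwise limit, it is measurable in $u$. Let $P_m$ have marginal $\nu$ and these conditional laws. By dominated convergence, $P_m$ is the weak limit of the laws with densities $r_{m,j}$.

\medskip\noindent\emph{Part (ii).} We claim that $\Lambda_m[r_{m,j}]=\Lambda_m[r_j]$ for all $j$. For $j<m$ the densities coincide. For $j\ge m$ we have $N_j>mB_{j-1}$. By Lemma~\ref{lem:mod}, step $j$ multiplies the two sides by
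\[
\int_\T\prod_{i:\,x_i\in O_j}F_j(N_jz_i^{(1)}+\theta)\,d\theta
\qquad\text{and}\qquad
\int_\T\prod_{i:\,x_i\in O_j}G_j(N_jz_i^{(1)}+\theta)\,d\theta,
\]
respectively. These are equal because $F_j$ and $G_j$ are $m$-equivalent, which proves the claim. The relation $\approx_m$ passes to weak limits, so $P_m\approx_mQ$.

\medskip\noindent\emph{Part (iii).} Let $j\ge m$. The frequencies of $\chi_j(N_jz^{(1)})$ have modulus at most $B_j<N_{j+1}/2$. By \eqref{eq:stable}, its mean under $P_m(\cdot|u)$ equals its mean under $r_{m,j}(u,\cdot)$. By Lemma~\ref{lem:mod} applied to $r_{m,j-1}$, this mean is $\int\chi_jF_j$ if $x\in O_j$, and $\int\chi_j$ otherwise. Hence
\[
\E_{P_m}\big|\chi_j(N_jZ^{(1)})-\one\{X\in O_j\}\big|\le2\eta_j .
\]
These bounds are summable, so the difference tends to zero almost surely. Given a base set $O$, let $j\to\infty$ along the indices with $O_j=O$. This exhibits $\one\{X\in O\}$ almost surely as a measurable function of $Z$. The countable base generates the Borel $\sigma$-algebra of $\X$, so the same is true of $X$.

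\medskip\noindent\emph{Part (iv).} Let $W$ be a multiple of a product of Fej\'er densities, with $W\ge1$ on the unit ball and Fourier transform supported in $[-1,1]^d$. Then
\[
\Pr(\|Z_1-Z_2\|\le t)\le\E\,W((Z_1-Z_2)/t),
\]
and the right side depends only on the characteristic function of $Z$ on $[-1/t,1/t]^d$. Suppose $2/N_{j+1}\le t<2/N_j$. By \eqref{eq:stable}, the right side has the same value under $Q$ as under $r_j$. Since $r_j\le H_j$, it is at most $H_jt^d\int W$, and $H_j\le\omega(t)$ by \eqref{eq:N}. The bound for $P_m$ follows from (ii).\qed

\subsection{Consequences}
We first note that $\D$ and $\K$ are Lipschitz in total variation. Let $\Psi$ be a Hilbert-valued map on probability measures that is bounded by $L$ and is $L$-Lipschitz in the variation norm $\|\cdot\|$. Then $\sigma\mapsto\|\sigma\|\Psi(\sigma/\|\sigma\|)$ is $3L$-Lipschitz on finite positive measures. Apply this to the cross-covariance operator and to its squared norm. Disintegrating two laws over a common dominating measure for $Z$ and integrating gives the claim. In particular, if $R$ is non-null and $\varepsilon$ is small, the law $Q$ in Theorem~\ref{thm:main} is non-null.

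\begin{corollary}\label{cor:dich}
Let $\omega:(0,1]\to(0,\infty)$ be nonincreasing, and consider the class of laws with
\[
\Pr(\|Z_1-Z_2\|\le t)=O(t^d\omega(t)).
\]
If $\omega$ is bounded, the least order of a functional on this class that vanishes exactly on its null laws is four. If $\omega$ is unbounded, no such functional has finite order.
\end{corollary}
\begin{proof}
For bounded $\omega$, the class consists of the laws with $p\in L^2$, by \eqref{eq:coll}. Apply Theorem~\ref{thm:four} and Proposition~\ref{pro:three}. For unbounded $\omega$, apply Theorem~\ref{thm:main} with a non-null $R$ and a small $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:stat}
Let $Q$ and $P_m$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Every functional of finite order that vanishes on all null laws vanishes at $Q$. It therefore vanishes on a subset of $\mathcal A$ that is dense in total variation.
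\item[(ii)] If $M\in\{\D,\K\}$ and $M'$ has finite order on the class of all laws, then $\sup|M-M'|\ge\frac12\sup_{\mathcal A}M$.
\item[(iii)] Let $T_n$ be a finite sum of bounded measurable functions, each of the distances among at most $k$ of $n$ observations. The functions may depend on $n$ in any way. Then $\E_QT_n^l=\E_{P_m}T_n^l$ for all $n$ and all positive integers $l\le m/k$. In particular, if $T_n\to0$ in mean square under every null law, then $T_n\to0$ in mean square under $Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is immediate. For (ii), take $m\ge2$ at least as large as the order of $M'$. Then $M'(Q)=M'(P_m)$ and $M(P_m)=0$, so $\sup|M-M'|\ge M(Q)/2$. Let $\varepsilon\to0$ and take the supremum over $R$. For (iii), each term of $T_n^l$ involves at most $kl$ observations.
\end{proof}

\begin{remark}
Part (iii) covers bounded distance-based $U$- and $V$-statistics of fixed degree, with any deterministic bandwidth sequence. Since Theorem~\ref{thm:main} gives $\approx_m$, it also holds for statistics that use the values $X_i,Y_i$ themselves together with any translation-invariant kernel or norm on $\R^d$. Nearest-neighbor statistics such as that of \citet{AC21}, and statistics that invert a Gram matrix, are not covered because their degree grows with $n$. The corollary shows that this growth is necessary.
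\end{remark}

\section{Approximation of RKHS and Distance-Based Measures}\label{sec:rate}
On bounded densities, order four determines whether $\K$ and $\D$ vanish. We now show that no finite order determines their values. Let $\mathbb B\subset\R^d$ be the centered ball of volume one. For $0<\tau<1$, let $\mathcal R_\tau$ be the class of laws with $|p-1|\le\tau$ on $\mathbb B$ and $p=0$ elsewhere. Define
\[
e_m(M)=\inf_{M'}\ \sup_{P\in\mathcal R_\tau}|M(P)-M'(P)|,
\]
where $M'$ ranges over the functionals of order at most $m$ on $\mathcal R_\tau$. The proof below combines polynomial approximation with moment matching. This is a familiar pairing in functional estimation; see \citet{AL26} for moment matching with rough design densities.

\begin{theorem}\label{thm:rate}
Let $d\ge2$ and $\beta=\tau/(1+\sqrt{1-\tau^2})$. There are $c_1,c_2>0$, depending only on $d$, $\tau$ and the kernels, such that for all $m\ge4$ and $M\in\{\D,\K\}$,
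\[
c_1\beta^m\le e_m(M)\le c_2m^2\beta^m .
\]
In particular, $\lim_m e_m(\K)^{1/m}=\lim_me_m(\D)^{1/m}=\beta$.
\end{theorem}
\begin{proof}
Both bounds use the Poisson kernel expansion
\begin{equation}\label{eq:poisson}
\frac1{1-\tau\cos\theta}=\frac1{\sqrt{1-\tau^2}}\Big(1+2\sum_{n\ge1}\beta^n\cos n\theta\Big).
\end{equation}

\emph{Upper bound.} For integers $i,j\ge0$ let
\[
I_{ij}=\iint(k_\Z h)(z,z')\,p^{2+i}(z)p^{2+j}(z')\,dz\,dz',\qquad J_i=\int h(z,z)p^{4+i}(z)\,dz .
\]
In \eqref{eq:four}, insert factors $K_t(Z_1-Z_l)$ for $i$ new indices $l$, and $K_t(Z_3-Z_l)$ for $j$ further indices. This replaces the two copies of $C_t$ by $C_t(K_t*p)^i$ and $C_t(K_t*p)^j$. Since $K_t*p\to p$ boundedly and in measure, the limit is $I_{ij}$. So $I_{ij}$ has order at most $4+i+j$. Next take $j=0$, replace $k_\Z(z,z')$ by $K_s(z-z')$, and let $t\to0$ and then $s\to0$. This shows that $J_i$ has order at most $4+i$.

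The integrand of $\K$ is that of $I_{00}$ times $1/\{p(z)p(z')\}$. The integrand of $\D$ is that of $J_0$ times $1/p^3(z)$. On $\mathbb B$, write $p=1-\tau\cos\theta$. Then $\cos n\theta$ is a polynomial of degree $n$ in $p$, bounded by one. Expand each of the two or three reciprocals by \eqref{eq:poisson}, and keep the terms of total degree at most $m-4$. The resulting functional has order at most $m$. Its error is at most a constant times $\sum_{n>m-4}n^2\beta^n=O(m^2\beta^m)$.

\emph{Lower bound.} Let $N=m+1$. Cut $\mathbb B$ into $N$ congruent sectors $S_0,\dots,S_{N-1}$ according to the polar angle of the first two coordinates. Label two points in each of $\X$ and $\Y$ by $\pm1$, and let $\alpha=(1-\tau)/3$. For $\theta\in\T$ and $|\gamma|\le\alpha$, define $P_{\theta,\gamma}\in\mathcal R_\tau$ on $S_j$ by
\[
\Pr(X=x,Y=y,Z\in dz)=\tfrac14(p_j+\alpha x+\alpha y+\gamma xy)\,dz,\qquad p_j=1-\tau\cos(\theta+2\pi j/N).
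\]
Adding $2\pi/N$ to $\theta$ rotates $Z$. The distances among $m$ observations therefore have the same law under $P_{\theta,\gamma}^{\otimes m}$ as under
\[
\frac1N\sum_{l=0}^{N-1}P^{\otimes m}_{\theta+2\pi l/N,\gamma}.
\]
At each point, the density of $P_{\theta,\gamma}^{\otimes m}$ is a trigonometric polynomial in $\theta$ of degree at most $m<N$. So this average does not depend on $\theta$, and $P_{0,\gamma}\sim_mP_{\pi/N,\gamma}$.

For these laws $C(z)=(\gamma/p(z)-\alpha^2/p^2(z))V$, where
\[
V=\tfrac14(\psi(1)-\psi(-1))\otimes(\varphi(1)-\varphi(-1))\ne0.
\]
Consequently
\[
\K=\|V\|^2\iint_{\mathbb B^2}k_\Z(z,z')\Big(\gamma-\frac{\alpha^2}{p(z)}\Big)\Big(\gamma-\frac{\alpha^2}{p(z')}\Big)dz\,dz',
\qquad
\D=\|V\|^2\int_{\mathbb B}\Big(\gamma-\frac{\alpha^2}p\Big)^2\frac{dz}p .
\]
Both are quadratic polynomials in $\gamma$. Let $w(\theta)=N^{-1}\sum_jp_j^{-1}$ and $\kappa=\iint_{\mathbb B^2}k_\Z>0$. By rotation invariance of $k_\Z$, the coefficient of $\gamma$ in $\K$ is $-2\alpha^2\kappa\|V\|^2w(\theta)$. The coefficient of $\gamma^2$ in $\D$ is $\|V\|^2w(\theta)$.

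Averaging \eqref{eq:poisson} over the sectors keeps only the frequencies divisible by $N$, so $w(0)-w(\pi/N)\ge4\beta^N$. The maximum modulus of a quadratic on $[-\alpha,\alpha]$ is at least a constant, depending on $\alpha$, times the modulus of any coefficient. Hence for some $\gamma$ we have $|M(P_{0,\gamma})-M(P_{\pi/N,\gamma})|\ge2c_1\beta^m$. A functional of order at most $m$ takes the same value at these two laws.
\end{proof}

\citet[Section 6]{SS19} point out that the usual estimator of HS\"{C}IC avoids density estimation. Theorem~\ref{thm:rate} shows that the division by $p$ is still present in the population quantity. Measured by order, it costs the same for $\K$ as for $\D$: accuracy $\varepsilon$ requires $(1+o(1))\log(1/\varepsilon)/\log(1/\beta)$ points.

\section{A Distance Representation of Unbounded Order}\label{sec:cm}
We now show that letting the order grow is enough. In this section $(\Z,\rho_\Z)$ is a separable metric space of strong negative type. This means that $\iint\rho_\Z\,d\sigma\,d\sigma<0$ for every nonzero finite signed measure $\sigma$ with total mass zero and finite first moment. We assume that $\E\rho_\Z^2(Z_1,Z_2)<\infty$ and that $P_Z$ has infinite support.

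Let $k_{\ddot X}$ and $k_\Y$ be continuous positive definite kernels on $\X\times\Z$ and $\Y$, with $\E k_{\ddot X}(\ddot X,\ddot X)$ and $\E k_\Y(Y,Y)$ finite. Their feature maps are again written $\varphi$ and $\psi$. Let $\varrho_{\ddot X}$ and $\varrho_\Y$ be the induced semimetrics, given by $\varrho(s,s')=\frac12\{k(s,s)+k(s',s')\}-k(s,s')$. For distance-induced kernels these are the original distances.

For $m\ge2$ observations, let $\mathbf D_Z=(\rho_\Z(Z_i,Z_j))_{i,j\le m}$. Let $\mathbf A$ be the upper left $m\times m$ block of
\[
-\operatorname{adj}\begin{pmatrix}-\mathbf D_Z&\one\\ \one^\top&0\end{pmatrix}.
\]
Up to sign, its entries are cofactors of the Cayley-Menger determinant, so they are polynomials in the distances. Take a second independent sample of size $m$, marked by primes, with corresponding matrix $\mathbf A'$. Let $\mathbf D_{\ddot X}=(\varrho_{\ddot X}(\ddot X_i,\ddot X'_j))_{i,j}$ and $\mathbf D_Y=(\varrho_\Y(Y_i,Y'_j))_{i,j}$, and define
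\[
\V_m^2=\frac{\E\tr(\mathbf A\mathbf D_{\ddot X}\mathbf A'\mathbf D_Y^\top)}{(\E\tr\mathbf A)^2}.
\]
The determinant calculation in the next proof is the one that underlies continuous volume sampling \citep{BBC20}.

\begin{theorem}\label{thm:cm}
Each $\V_m^2$ is well defined and nonnegative. The first term $\V_2^2$ is the squared distance covariance of $\ddot X$ and $Y$ for $\varrho_{\ddot X}$ and $\varrho_\Y$, and
\[
\lim_{m\to\infty}\V^2_m=\|\Sigma_{Y\ddot X|Z}\|^2_{HS}.
\]
\end{theorem}
\begin{proof}
By Schoenberg's theorem there is a map $\iota$ from $\Z$ into a separable Hilbert space with $\|\iota(z)-\iota(z')\|^2=2\rho_\Z(z,z')$. Translate it so that $\E\iota(Z)=0$. Diagonalizing the covariance operator of $\iota(Z)$ gives, almost surely,
\[
\mathbf G_{ij}:=\langle\iota(Z_i),\iota(Z_j)\rangle=\sum_k\lambda_ke_k(Z_i)e_k(Z_j).
\]
Here $\lambda_k>0$, $\sum_k\lambda_k<\infty$, and $1,e_1,e_2,\dots$ are orthonormal in $L^2(P_Z)$. If $f$ is orthogonal to all these functions, then $\sigma=f\,dP_Z$ has total mass zero and finite first moment, and $\iint\rho_\Z\,d\sigma\,d\sigma=0$. Hence $f=0$. The functions thus form a basis, and there are infinitely many of them.

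Write $\lambda_S=\prod_{k\in S}\lambda_k$ and $s_n=\sum_{|S|=n}\lambda_S\in(0,\infty)$. For any $m\times m$ matrix $\mathbf M$, the quantity
\[
-\det\begin{pmatrix}\mathbf M&\one\\ \one^\top&0\end{pmatrix}
\]
is the coefficient of $t_1$ in $\det(\mathbf M+t_1\one\one^\top)$. It is unchanged when a matrix $\mathbf c\one^\top+\one\mathbf c^\top$ is added to $\mathbf M$, and $\mathbf G+\mathbf D_Z$ has this form. By Jacobi's formula, $\mathbf u^\top\mathbf A\mathbf v$ is therefore the coefficient of $t_1t_2$ in $\det(\mathbf G+t_1\one\one^\top+t_2\mathbf v\mathbf u^\top)$. The Cauchy-Binet formula gives
\begin{equation}\label{eq:cb}
\mathbf u^\top\mathbf A\mathbf v=\sum_{|S|=m-2}\lambda_S\det[\mathbf u,\one,\mathbf e_S]\det[\mathbf v,\one,\mathbf e_S],
\end{equation}
where $\mathbf e_S=(e_k(Z_i))_{i\le m,\,k\in S}$. To justify the infinite sum, truncate the expansion of $\mathbf G$. Then use monotone convergence for $\mathbf u=\mathbf v$ and polarization in general. In particular, $\mathbf A$ is positive semidefinite and $\mathbf A\one=0$.

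Andr\'eief's identity states that, for i.i.d.\ $W_i$ and square-integrable $f_j,g_j$,
\[
\E\big\{\det[f_j(W_i)]\det[g_j(W_i)]\big\}=m!\det[\E f_j(W_1)g_l(W_1)].
\]
Applied with $m-1$ points to the diagonal entries in \eqref{eq:cb}, it gives $\E\tr\mathbf A=m!\,s_{m-2}$. Applied with $\mathbf u=(g(Y_i))_i$ and $\mathbf v=(f(\ddot X_i))_i$, it gives
\begin{equation}\label{eq:and}
\frac{\E\,\mathbf u^\top\mathbf A\mathbf v}{\E\tr\mathbf A}=\mathrm{Cov}(f,g)-\sum_k\pi_{m,k}\,\E[fe_k]\,\E[ge_k],
\qquad\pi_{m,k}=\frac1{s_{m-2}}\sum_{|S|=m-2,\ S\ni k}\lambda_S .
\end{equation}

Put $\Xi=\sum_{i,j}\mathbf A_{ij}\,\psi(Y_i)\otimes\varphi(\ddot X_j)$. Since $\mathbf A$ is positive semidefinite,
\[
\|\Xi\|_{HS}\le\Big(\sum_{i,j}\mathbf A_{ij}k_\Y(Y_i,Y_j)\Big)^{1/2}\Big(\sum_{i,j}\mathbf A_{ij}k_{\ddot X}(\ddot X_i,\ddot X_j)\Big)^{1/2}.
\]
Each of the two sums has finite mean. To see this, use the identity \eqref{eq:and} with the same function in both places, and sum over an orthonormal basis of the RKHS. So $\Sigma_m=\E\Xi/\E\tr\mathbf A$ exists. Because $\mathbf A\one=\mathbf A'\one=0$, both kernels may be replaced by their negated semimetrics in $\langle\Xi,\Xi'\rangle_{HS}$. This inner product therefore equals $\tr(\mathbf A\mathbf D_{\ddot X}\mathbf A'\mathbf D_Y^\top)$, and $\V_m^2=\|\Sigma_m\|_{HS}^2$.

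For $m=2$ every $\pi_{m,k}$ is zero. Then $\Sigma_2$ is the cross-covariance operator, and its squared norm is the squared distance covariance \citep{Sejdinovic13}.

For general $m$, let $a_k=\E[\varphi(\ddot X)e_k(Z)]$ and $b_k=\E[\psi(Y)e_k(Z)]$. Bessel's inequality gives $\sum_k\|a_k\|\|b_k\|<\infty$. By \eqref{eq:and} and Parseval's identity,
\[
\Sigma_m-\Sigma_{Y\ddot X|Z}=\sum_k(1-\pi_{m,k})\,b_k\otimes a_k .
\]
Adjoining $k$ to the sets that omit it shows that $\lambda_k(1-\pi_{m,k})s_{m-2}\le s_{m-1}$. Also $(m-1)s_{m-1}\le s_1s_{m-2}$. Hence
\[
\|\Sigma_m-\Sigma_{Y\ddot X|Z}\|_{HS}\le\sum_k\min\Big\{1,\frac{s_1}{(m-1)\lambda_k}\Big\}\|a_k\|\|b_k\|,
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{remark}
If $P_Z$ is supported on $n$ points, the same proof gives $\V_{n+1}^2=\|\Sigma_{Y\ddot X|Z}\|_{HS}^2$. In the setting of Section~\ref{sec:notation}, one may take $\rho_\Z(z,z')=1-e^{-\|z-z'\|}$, which removes the moment condition. Then $\V_m^2$ has order at most $2m$, and these functionals recover $\K$ for every law.
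\end{remark}

\section{Discussion}
The distances among three observations determine whether two random vectors are independent. For conditional independence we have shown that four observations are necessary and sufficient when $Z$ has a square-integrable density, and that no finite number suffices beyond that class. The same analysis makes the conclusion of \citet{SS19} precise. HS\"{C}IC has no distance representation of finite order, and on the class of all laws neither does any other measure that characterizes conditional independence. It does have an explicit representation of unbounded order, whose first term is a distance covariance.

One question is left open. Under the null laws $P_m$ of Theorem~\ref{thm:main}, the law of $Z$ is singular, although part (iv) places it as close to square integrability as one likes on the scale of \eqref{eq:coll}. We do not know whether the null and the non-null law can both have absolutely continuous $Z$-marginals. By Theorem~\ref{thm:four}, neither density could be in $L^2$.

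\end{document}
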